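# The Minimax Bias of the Multi-view Domain Disagreement: PAC-Bayesian Lower Bounds for Every Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayesian bounds of Hennequin, Benabdeslem and Elghazel compare the expectation of the empirical multi-view domain disagreement with that of the true one. They are therefore bounds on a bias. We ask whether another estimator, knowing the learning algorithm, can have a smaller bias. Suppose that the learner uses $m$ examples per domain and has Kullback–Leibler budget $K\ge1$, and that the estimator receives $t$ further examples per domain. We prove that the minimax bias is, up to universal constants,
$$\frac1{t+1}\min\Big\{1,\sqrt{\frac{K+t+1}{m}}\Big\}.$$
For $t=0$ and $1\ll K\ll m$, we obtain the lower bound $(1-o(1))\sqrt{K/m}$. This is exactly the leading term of their McAllester-type bound, and we prove an upper bound within a factor $2/\sqrt3$ of it. For the Gibbs risk our constants match, so the training error has asymptotically minimax bias. The lower bounds use secret sharing in one view that never votes.

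## 1 Introduction

In domain adaptation, a predictor is trained on labeled source data and used on a different target distribution. Guarantees on its target risk contain a divergence between the two domains, which must be estimated from the samples that trained the predictor. For data described by several views, Hennequin et al. [1] use the multi-view domain disagreement, and state PAC-Bayesian bounds for it in expectation over the learning sample.

In these bounds the expectations are taken before the true and empirical quantities are compared. What is bounded is the bias of one particular estimator, and bias can often be removed. For a fixed posterior, the empirical domain disagreement can have bias of order $m^{-1/2}$, while a polynomial estimator has bias $O(1/m)$. For a learned posterior, leave-one-out is exactly unbiased for the expected Gibbs risk at sample size $m-1$. One may thus hope that cross-validation, the bootstrap, or a correction designed for the given learner would reduce the complexity term substantially.

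**Contribution.** We show that, in the worst case over learners, no such correction exists. First, we prove a general lower-bound theorem that applies to every estimator, with no restriction on its range, its variance or its knowledge of the learner. Then we specialize it to find the minimax bias, up to constants, for all sample sizes, all budgets $K\ge1$ and any number of spare examples. Finally, we study the leading constants when there are no spare examples.

## 2 Related Works

### 2.1 Notation and Assumptions

An input $x=(x^1,\dots,x^V)$ has $V$ views, and labels lie in $\{-1,+1\}$. The source and target distributions are $Q$ and $P$. The learner receives a labeled sample $\mathbb S\sim Q^m$ and an independent unlabeled sample $\mathbb T\sim P_{\mathcal X}^n$. We put
$$N=\min\{m,n\},\qquad \tau=1/m+1/n.$$

View $v$ has a set of voters $h:\mathcal X^v\to\{-1,+1\}$, with a prior $\mathcal P_v$ and a posterior $\mathcal Q_v$. The views have a hyper-prior $\pi$ and a hyper-posterior $\rho$. Let $\mathbf p$ and $\mathbf q$ be the resulting prior and posterior laws of the pair $(v,h)$. The complexity term of [1,3] is
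$$\kappa(\mathbf q)=\mathbb E_{v\sim\rho}D_{\rm KL}(\mathcal Q_v\|\mathcal P_v)+D_{\rm KL}(\rho\|\pi)=D_{\rm KL}(\mathbf q\|\mathbf p).$$

Let $d_{\mathbf q}(x)\in[0,\frac12]$ be the probability that two independent draws from $\mathbf q$ vote differently on $x$. Put
$$\Delta(\mathbf q)=\mathbb E_P\,d_{\mathbf q}(x)-\mathbb E_Q\,d_{\mathbf q}(x),$$
and let $\widehat\Delta(\mathbf q)$ be its empirical version on $(\mathbb S,\mathbb T)$. The *multi-view domain disagreement* is $|\Delta(\mathbf q)|$. The source Gibbs risk $\mathcal R_Q(\mathbf q)$ is the error probability of one draw from $\mathbf q$.

We follow the definition of disagreement in [3]. The formula printed in [1] draws both voters from a common view. Our results also hold under that reading: the posteriors whose disagreement we compute are supported on one view, and in Lemma 3 the three voters can be drawn from a common view.

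### 2.2 PAC-Bayesian Bounds for the Domain Disagreement

Germain et al. [2] introduced the domain disagreement. For $m=n$, their deviation bound has leading term $2\sqrt{\kappa/m}$. Goyal et al. [3] introduced the two-level multi-view model and gave bounds in expectation. Combining these, Corollary 1 of [1] states, for $m=n$ and a confidence parameter $\delta$,
$$\Big|\,\mathbb E|\widehat\Delta|-\mathbb E|\Delta|\,\Big|\le\sqrt{\frac{2\,\mathbb E\kappa+\ln(2\sqrt m/\delta)}{2m}}.\tag{1}$$
The notation of [1] displays only $\mathbb S$. Since an adaptation algorithm uses both samples, we let the posterior depend on both and average over both. We do not use (1) in our proofs, because its derivation identifies a difference of means with the mean of an absolute difference.

For the Gibbs risk, the training error has bias at most $\sqrt{\mathbb E\kappa/(2m)}$ [4,5]. Selecting the best of many independent voters shows that this is tight *for the training error*. That example does not rule out other estimators.

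### 2.3 Limits of Risk Estimation

The closest work is that of Gastpar et al. [6,7]. They allow the estimator to know the learner, and show that the realized risk of certain overparameterized learners cannot be estimated accurately. An inaccurate estimator can still be unbiased, so such statements do not bound the bias. Luo and Barber [8] study inference on the expected risk, but with black-box access to the learner. Nachum et al. [9] bound the mean squared error of $k$-fold cross-validation. To our knowledge, the minimax bias under an information budget has not been determined before, even for the Gibbs risk.

We borrow two ideas. The first is that linear algebra over a finite field can reveal information abruptly at a critical sample size, as in the examples of [6,7,9]. We use it through Shamir's secret sharing [10]. The second is the duality between polynomial approximation of $|x|$ and moment matching, used by Lepski, Nemirovski and Spokoiny [11] and by Cai and Low [12].

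## 3 Analysis of the Minimax Bias

### 3.1 Minimax Bias of the Multi-view Domain Disagreement

A *learner* $A$ consists of an input space, voters, a prior, and a map from $(\mathbb S,\mathbb T)$ to posteriors. It has *budget* $K$ if $\mathbb E\,\kappa(A(\mathbb S,\mathbb T))\le K$ for all $(Q,P)$. The quantity estimated in (1) is
$$\Theta_A(Q,P)=\mathbb E\,\big|\Delta(A(\mathbb S,\mathbb T))\big|.$$

**Definition 1 (Minimax bias).** An *estimator with $t$ spare examples* is any integrable statistic $\hat\theta$ of $m+t$ source examples and $n+t$ target examples. We define
$$\mathfrak B_t(m,n,K)=\sup_{A\text{ of budget }K}\ \inf_{\hat\theta}\ \sup_{Q,P}\ \big|\mathbb E\hat\theta-\Theta_A(Q,P)\big|.$$
We define $\mathfrak G_t(m,n,K)$ in the same way, with $\mathcal R_Q$ in place of $|\Delta|$.

The estimator is chosen after the learner, and may rerun it on any real or synthetic data. Randomized estimators are covered by averaging over their randomness.

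### 3.2 General Lower-Bound Theorem

Fix a finite input space with its voters and prior, and let all labels be $+1$. Regard each example as tagged with its domain.

- A *lock* is a list of disjoint sets $C_1,\dots,C_r$ of tagged examples, with integer thresholds $a_1,\dots,a_r\ge0$. A pair of samples *opens* it if, for every $i$, at least $a_i$ of its examples lie in $C_i$, counting repetitions.
- Given finitely many locks, a *world* is a finitely supported law of $(Q,P,(s_j)_j)$, where $s_j\in\{-1,0,1\}$ is the *secret* of lock $j$. The samples are then drawn from $Q$ and $P$.
- The *transcript* consists of the samples and the secrets of the locks that they open.
- A *rule* maps transcripts of size $(m,n)$ to posteriors with $\kappa\le K$.

**Theorem 1.** *Suppose that two worlds give the same law to the transcript of size $(m+t,n+t)$. Suppose also that, for some rule, the expected domain disagreement of its output differs by $\Gamma$ between the two worlds. Then*
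$$\mathfrak B_t(m,n,K)\ge\Gamma/2.$$
*The same statement holds for the Gibbs risk and $\mathfrak G_t$.*

*Proof.* We add a view of weight zero that carries shares of the secrets. Details are in Appendix B. ∎

The learners obtained in this way are deterministic, act on a finite space, and satisfy $\kappa\le K$ on every sample.

### 3.3 Specialization to Rates and Leading Constants

**Theorem 2.** *For all integers $m,n\ge1$ and $t\ge0$, and all real $K\ge1$,*
$$\frac{r_t}{19200}\le\mathfrak B_t(m,n,K)\le6\,r_t,\qquad\text{where}\quad r_t=\frac1{t+1}\min\Big\{1,\sqrt{\frac{K+t+1}{N}}\Big\}.$$

*Proof.* The upper bound approximates the absolute value by a polynomial on a window whose width is given by a PAC-Bayesian inequality. The lower bound applies Theorem 1. Details are in Appendix C. ∎

For $K\le N$ there are four regimes.

| Spare examples | $t=0$ | $1\le t\le K$ | $K\le t\le N$ | $t\ge N$ |
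|---|---|---|---|---|
| Order of the minimax bias | $\sqrt{K/N}$ | $t^{-1}\sqrt{K/N}$ | $1/\sqrt{tN}$ | $1/t$ |

Thus about $\sqrt K$ spare examples are necessary and sufficient to remove the complexity factor. Reaching the bias $O(1/N)$ available for a fixed posterior takes order $N$ spare examples, even when $K=1$.

The hard learner in Theorem 2 needs only the smaller of the two samples. For $m=n$, the theorem therefore also holds for posteriors that depend on $\mathbb S$ alone. Part (a) of the next theorem uses both samples.

**Theorem 3.**

*(a) As $K\to\infty$ with $K\tau\to0$,*
$$(1-o(1))\sqrt{\frac{K\tau}{2}}\ \le\ \mathfrak B_0(m,n,K)\ \le\ \sqrt{\frac{2(K+1)\tau}{3}}.$$

*(b) As $K\to\infty$ with $K/m\to0$,*
$$(1-o(1))\sqrt{\frac K{2m}}\ \le\ \mathfrak G_0(m,n,K)\ \le\ \sqrt{\frac K{2m}}.$$

*The upper bounds hold for all parameter values, using the empirical estimators.*

*Proof.* See Appendix D. ∎

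For $m=n$, the lower bound in (a) is $(1-o(1))\sqrt{K/m}$. When $\ln(m/\delta)\ll K\ll m$, this is asymptotically the right-hand side of (1). That expression cannot be multiplied by any constant smaller than one, whatever estimator replaces $|\widehat\Delta|$. The upper bound in (a) has leading constant $2/\sqrt3\approx1.155$, compared with the constant $2$ obtained from [2].

### 3.4 Consequences for the PAC-Bayesian DA-Bound

Catoni-type bounds are one-sided: they provide a statistic whose expectation is at least $\Theta_A$. Such bounds are limited in the same way.

**Corollary 1.** *Let $m=n$, $K\to\infty$ and $K/m\to0$. There are learners of budget $K$ for which every statistic $U(\mathbb S,\mathbb T)$ with $\mathbb EU\ge\Theta_A(Q,P)$ for all $(Q,P)$ satisfies*
$$\sup_{Q,P}\big(\mathbb EU-\Theta_A(Q,P)\big)\ge(2-o(1))\sqrt{K/m}.$$

*Proof.* If the supremum is $s<\infty$, then $U-s/2$ has bias at most $s/2$. Apply Theorem 3(a). ∎

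The adaptation bound of [1, Theorem 6] is $\mathcal R_P\le\mathcal R_Q+\frac12|\Delta|+\lambda_\rho$, where $\lambda_\rho$ depends on target labels. The next corollary concerns the part that can be estimated without them.

**Corollary 2.** *For $t\ge1$ we have $\mathfrak G_t=0$, and the minimax bias for $\mathbb E[\mathcal R_Q+\frac12|\Delta|]$ is exactly $\frac12\mathfrak B_t$.*

*Proof.* The Gibbs loss on one spare source example is unbiased for $\mathbb E\mathcal R_Q$. Adding or subtracting it converts estimators of $\frac12\Theta_A$ into estimators of the sum, and conversely, without changing the bias. ∎

## 4 Discussions and Conclusion

A Kullback–Leibler budget alone does not allow the complexity term of a bound in expectation to be estimated away. With spare data, the two estimable terms of the adaptation bound behave differently. One example removes the whole bias of the Gibbs risk, while the bias of the domain disagreement decreases only at the rate of Theorem 2.

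The results have three limitations. The hard learners are artificial, so particular learners, such as stable ones, may admit better estimators. The estimator in Theorem 2 controls the bias only, and its variance can be very large. Finally, the exact constant in Theorem 3(a) remains open within the factor $2/\sqrt3$.

## A Mathematical Tools

The first two lemmas are classical.

**Lemma 1.**

1. (Change of measure) For bounded measurable $\varphi$, $\ \mathbb E_{\mathbf q}\varphi\le D_{\rm KL}(\mathbf q\|\mathbf p)+\ln\mathbb E_{\mathbf p}e^\varphi$.
2. (Hoeffding) A centered variable $X$ with values in an interval of length $a$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2a^2/8}$.
3. If $\mathbb Ee^{\lambda X}\le e^{\lambda^2\varsigma^2/2}$ for all real $\lambda$, then $\mathbb Ee^{X^2/(4\varsigma^2)}\le\sqrt2$.

**Lemma 2 ([13,14]).** Below, $\Pi$ is a polynomial of degree at most $d$, and $\|\cdot\|$ is the supremum norm on the stated interval.

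1. (Jackson) The best approximation $\Pi$ of a 1-Lipschitz function $\psi$ on $[-1,1]$ satisfies $\|\psi-\Pi\|\le1.6/(d+1)$. It depends continuously on $\psi$.
2. (Chebyshev) With the norm on $[-1,1]$, $\ |\Pi(y)|\le(2|y|)^d\|\Pi\|$ for $|y|\ge1$.
3. (Bernstein) With the norm on $[-w,w]$, $\ |\Pi'(x)|\le d\|\Pi\|/\sqrt{w^2-x^2}$ for $|x|<w$.
4. (Duality) Let $F$ be continuous on $[-w,w]$. There is a finitely supported signed measure $\xi$ on $[-w,w]$ such that $|\xi|$ is a probability measure, $\int\Pi\,d\xi=0$ for all $\Pi$, and $\int F\,d\xi=\min_\Pi\|F-\Pi\|$.

The next lemma uses three voters instead of the usual two, which improves the constant.

**Lemma 3.** *Let $\varsigma^2=\tau/9$. For every learner of budget $K$,*
$$\mathbb E|\widehat\Delta-\Delta|\le\sqrt{2\varsigma^2(3K+\ln2)}.$$
*Moreover, there is a random variable $Y$ with $\mathbb Ee^Y\le\sqrt2$ such that, for all $\mathbf q$,*
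$$\big(\widehat\Delta(\mathbf q)-\Delta(\mathbf q)\big)^2\le4\varsigma^2\big(3\kappa(\mathbf q)+Y\big).$$

*Proof.* For a triple $\mathbf h$ of voters, let $f_{\mathbf h}(x)$ be the fraction of its three pairs that disagree on $x$. Binary votes force $f_{\mathbf h}(x)\in\{0,\frac23\}$. Also $\mathbb E_{\mathbf h\sim\mathbf q^3}f_{\mathbf h}=d_{\mathbf q}$.

Let $X_{\mathbf h}$ be the centered difference between the averages of $f_{\mathbf h}$ on $\mathbb T$ and on $\mathbb S$. Then $\widehat\Delta-\Delta=\mathbb E_{\mathbf q^3}X_{\mathbf h}$, and Hoeffding's lemma gives $\mathbb Ee^{\lambda X_{\mathbf h}}\le e^{\lambda^2\varsigma^2/2}$.

Since $D_{\rm KL}(\mathbf q^3\|\mathbf p^3)=3\kappa$, change of measure and Jensen's inequality give, for $\lambda>0$,
$$\lambda\,\mathbb E|\widehat\Delta-\Delta|\le3K+\ln2+\lambda^2\varsigma^2/2.$$
Optimizing $\lambda$ proves the first claim. For the second, take $Y=\ln\mathbb E_{\mathbf p^3}\exp(X_{\mathbf h}^2/(4\varsigma^2))$, and use Jensen's inequality with parts 1 and 3 of Lemma 1. ∎

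## B Detailed Proof of Theorem 1

**The additional view.** Let $\mathbb F$ be a field of large odd prime order. For every lock $j$ and each of its sets $C_{j,i}$, draw independently a uniform polynomial $f_{j,i}$ over $\mathbb F$ of degree less than $a_{j,i}$. It is the zero polynomial if $a_{j,i}=0$. Put
$$e_j=s_j+\sum_if_{j,i}(0).$$

Each example receives a new view containing:

- an independent uniform identifier $u\in\mathbb F\setminus\{0\}$;
- all the values $e_j$;
- for each lock $j$, the share $f_{j,i}(u)$ if the example lies in $C_{j,i}$, and $0$ if it lies in none of these sets.

The new view has one constant voter and hyper-prior weight zero. For fixed $(Q,P,s,f)$, the enlarged examples are i.i.d. in each domain. Each world thus becomes a finite mixture of ordinary source–target pairs.

**The learner.** For each lock opened by its samples, the learner interpolates the polynomials $f_{j,i}$ and recovers $s_j$. It then applies the rule. It outputs the prior whenever decoding fails, so $\kappa\le K$ on every input.

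In either world, decoding succeeds when the identifiers are distinct. This has probability at least $1-(m+n)^2/(|\mathbb F|-1)$. Hence the averages of $\Theta_A$ in the two worlds differ by $\Gamma-o(1)$ as $|\mathbb F|\to\infty$.

**The estimator.** Condition on $(Q,P,s)$, on the original samples of size $(m+t,n+t)$, and on the identifiers. Different locks use independent polynomials.

If lock $j$ is open, the law of $e_j$ and of its shares depends on $(Q,P,s)$ only through $s_j$.

If lock $j$ is closed, some $f_{j,i}$ is evaluated at fewer than $a_{j,i}$ distinct nonzero points. Then $f_{j,i}(0)$ is uniform and independent of these evaluations and of the other polynomials. So $e_j$ is uniform and independent of the shares, and their joint law does not depend on $(Q,P,s)$.

The enlarged samples are therefore obtained from the transcript by a Markov kernel that is the same in both worlds. They have the same law in both, so $\mathbb E\hat\theta$ has the same average in both. The two average biases then differ by $\Gamma-o(1)$, and some source–target pair has absolute bias at least $\Gamma/2-o(1)$. The error term does not depend on $\hat\theta$. Let $|\mathbb F|\to\infty$.

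The proof for the Gibbs risk is identical. ∎

## C Detailed Proof of Theorem 2

Throughout, $D=t+1$.

### C.1 Upper Bound

Run the learner on the first $m$ source and $n$ target examples. Write $\mathbf q,\kappa,\Delta,\widehat\Delta$ for the resulting quantities. For $i\le t$, let $Z_i$ be the value of $d_{\mathbf q}$ on the $i$th spare target example minus its value on the $i$th spare source example.

Given the training samples, the $Z_i$ are independent with mean $\Delta$, so $Z_1\cdots Z_j$ has mean $\Delta^j$. Every polynomial in $\Delta$ of degree at most $t$, with coefficients computed from the training samples, therefore has a conditionally unbiased estimator.

Jackson's theorem applied to $|\cdot|$ on $[-\frac12,\frac12]$ gives bias at most $0.8/D$. This settles the case $K+D\ge N$. For the other case, put
$$U=3\kappa+D,\qquad \omega=\varsigma\sqrt{8U},\qquad y=\frac{\Delta-\widehat\Delta}{\omega},\qquad \psi(x)=\Big|\frac{\widehat\Delta}\omega+x\Big|-\Big|\frac{\widehat\Delta}\omega\Big|.$$
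Then $|\Delta|=|\widehat\Delta|+\omega\psi(y)$. Let $\Pi$ be the best approximation of $\psi$ on $[-1,1]$ of degree at most $t$. Since $|\psi(x)|\le|x|$, we have $\|\Pi\|\le2$.

Let $\hat\theta$ be the conditionally unbiased estimator of $|\widehat\Delta|+\omega\Pi(y)$. It is integrable, because the coefficients of $\Pi$ are bounded, $\omega$ is bounded below, and $\mathbb E\omega<\infty$.

If $|y|\le1$, then $|\psi(y)-\Pi(y)|\le1.6/D$. If $|y|>1$, Lemma 3 gives
$$Y\ge2Uy^2-3\kappa\ge U+Dy^2.$$
In that case Lemma 2(2) and the inequality $2|y|\le e^{y^2}$ give
$$|\psi(y)-\Pi(y)|\le|y|+2(2|y|)^t\le\tfrac32(2|y|)^D\le\tfrac32e^{Dy^2}\le\tfrac32e^{Y-U}.$$

Now $\mathbb E\omega\le\varsigma\sqrt{8(3K+D)}$, and $\sqrt Ue^{-U}\le1/(e\sqrt U)\le1/(e\sqrt D)$. Using $\mathbb Ee^Y\le\sqrt2$, we obtain
$$|\mathbb E\hat\theta-\Theta_A|\le\frac{1.6\sqrt8\,\varsigma\sqrt{3K+D}}D+\frac{6\varsigma}{e\sqrt D}\le\frac{7\varsigma\sqrt{3K+D}}{D}.$$
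Since $\varsigma^2\le2/(9N)$, this is at most $\frac6D\sqrt{(K+D)/N}$.

### C.2 Lower Bound

Assume $n\le m$. Otherwise, exchange the two domains in the construction. Put
$$w=\tfrac12\min\Big\{1,\sqrt{\tfrac{K+D}n}\Big\},\qquad\eta=\frac w{20D},\qquad V=\big\lfloor\tfrac23e^K\big\rfloor\ge\tfrac13e^K,\qquad\gamma=e^{-1-K/2}.$$

**Step 1: views and voters.** Each of the $V$ views holds two signs $z^v_{+1},z^v_{-1}$. Its three voters are these signs and the constant $+1$. The priors and the hyper-prior are uniform.

In the source, all signs are independent and $\mathbb Ez^v_s=-s\eta$. In the target, the views are independent, and $z^v_{+1}=z^v_{-1}=:z^v$ has mean $\mu_v\in[-w,w]$.

Let $\mathbf q_{v,s}$ be uniform on the voters $+1$ and $z^v_s$ of view $v$. Its expected disagreement in either domain is $(1-\mathbb Ez^v_s)/4$. Hence
$$\kappa(\mathbf q_{v,s})=\ln(3V/2)\le K,\qquad|\Delta(\mathbf q_{v,s})|=\tfrac14|\mu_v+s\eta|.\tag{2}$$

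**Step 2: locks.** Let $b_k=2^{-n}\binom nk$, and let $I$ be the set of $k\in\{0,\dots,n\}$ with $|2k-n|\le2\sqrt n$. Then $|I|\le3\sqrt n$, and Chebyshev's inequality gives $\sum_{k\in I}b_k\ge\frac34$. Put
$$L=\min\{D,\lceil\sqrt D/w\rceil\},\qquad L'=\min\{t,|I|\}.$$

Divide the integers periodically into intervals of $L$ kept points, each followed by $L'$ discarded points. Let $\beta$ be the sum of $b_k$ over the kept points of $I$. By averaging, some shift of the pattern gives $\beta\ge\frac34L/(L+L')$.

If $L=D$, then $L'/L\le1$. Otherwise $L'/L\le3w\sqrt{n/D}\le\frac32\sqrt{1+K}\le\frac32e^{K/2}$. In both cases,
$$\beta\ge0.3\,e^{-K/2}.\tag{3}$$

A *block* $J=[k_0,k_1]$ is a nonempty intersection of one of the kept intervals with $I$. The extended intervals $[k_0,k_1+t]$ are pairwise disjoint, since either $L'=t$ or there is only one block.

For each view $v$ and block $J$, create a lock $(v,J)$. It requires $k_0$ target examples with $z^v=+1$ and $n-k_1$ target examples with $z^v=-1$. Suppose that $k$ examples of a target sample have $z^v=+1$. A sample of size $n$ opens the lock exactly when $k\in J$. A sample of size $n+t$ opens it exactly when $k\in[k_0,k_1+t]$. In both cases at most one lock per view opens.

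**Step 3: weights.** For $|\mu|\le w$, define
$$\phi(\mu)=\Big(1-\frac{\mu^2}{w^2}\Big)^D,\qquad W_J(\mu)=(1+\mu)^{k_0}(1-\mu)^{n-k_1},\qquad a_J(\mu)=\frac{\gamma\,\phi(\mu)}{W_J(\mu)}.$$
We claim that $0\le a_J\le1$. We have $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $|k_0+k_1-n|\le2\sqrt n$. Together with $4nw^2\le K+D$, these give
$$-\ln W_J(\mu)\le2\sqrt n|\mu|+n\mu^2\le1+2n\mu^2\le1+\frac K2+\frac{D\mu^2}{w^2}.$$
The claim follows from $\phi(\mu)\le e^{-D\mu^2/w^2}$.

Next define
$$g(\mu)=\frac{\phi(\mu)}\beta\sum_{J=[k_0,k_1]}\ \sum_{k\in J}b_k(1+\mu)^{k-k_0}(1-\mu)^{k_1-k}.$$
Every block satisfies $k_1-k_0\le\min\{t,\sqrt D/w\}$. Therefore
$$0\le g(\mu)\le\exp\Big(\frac{\sqrt D|\mu|}w-\frac{D\mu^2}{w^2}\Big)\le e^{1/4}<1.3,\tag{4}$$
$$g(\pm\eta)\ge\Big(1-\frac{\eta^2}{w^2}\Big)^D(1-\eta)^t\ge1-\frac1{400}-\frac1{40}>0.9.$$

**Step 4: moment matching.** Let
$$F(\mu)=g(\mu)\,\frac{|\mu+\eta|-|\mu-\eta|}{2\eta}.$$
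Then $|F|\le1.3$ on $[-w,w]$, and $F(\eta)-F(-\eta)\ge1.8$.

Suppose that a polynomial $\Pi$ of degree at most $4D$ satisfied $\|F-\Pi\|\le\frac12$. Then $\|\Pi\|\le1.8$, and Bernstein's inequality would give
$$0.8\le\Pi(\eta)-\Pi(-\eta)\le\frac{2\eta\cdot4D\cdot1.8}{\sqrt{w^2-\eta^2}}<0.73,$$
which is impossible. Lemma 2(4) thus provides a finitely supported $\xi$ that annihilates all polynomials of degree at most $4D$, with $|\xi|$ a probability measure and
$$\int F\,d\xi\ge\tfrac12.\tag{5}$$
Let $\chi(\mu)\in\{-1,+1\}$ be the sign of $\xi$ at a point $\mu$ of its support.

**Step 5: the two worlds.** In world $\sigma\in\{-1,+1\}$, do the following independently for each view. Draw $\mu_v\sim|\xi|$. Then, independently for each block $J$, let the secret of lock $(v,J)$ be $\sigma\chi(\mu_v)$ with probability $a_J(\mu_v)$, and $0$ otherwise.

We check that the transcripts of size $(m+t,n+t)$ have the same law. The source is fixed and the views are independent, so it suffices to consider one target view. Given $\mu_v=\mu$, a specified sequence of $n+t$ signs with $k$ plus signs has probability
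$$p_k(\mu)=2^{-n-t}(1+\mu)^k(1-\mu)^{n+t-k}.$$
Its marginal probability $\int p_k\,d|\xi|$ does not depend on $\sigma$.

Suppose that this sequence opens lock $(v,J)$. The probability of observing it together with the secret $s\in\{-1,+1\}$ is
$$\frac12\int a_Jp_k\,d|\xi|+\frac{\sigma s}2\int a_Jp_k\,d\xi.$$
Because $k_0\le k\le k_1+t$, the function
$$a_J(\mu)p_k(\mu)=\gamma\,2^{-n-t}\phi(\mu)(1+\mu)^{k-k_0}(1-\mu)^{k_1+t-k}$$
is a polynomial of degree at most $2D+2t\le4D$. The second integral therefore vanishes. The probability of the sequence with secret $0$ is then also independent of $\sigma$. The transcript laws are equal.

**Step 6: the rule.** Call a view *active* if the training sample opens one of its locks and the secret $s$ of that lock is nonzero. The rule outputs $\mathbf q_{v,s}$ for the first active view $v$, and the prior if no view is active.

Given $\mu_v=\mu$, view $v$ is active with probability
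$$\sum_Ja_J(\mu)\sum_{k\in J}b_k(1+\mu)^k(1-\mu)^{n-k}=\gamma\beta\,g(\mu).$$
Its unconditional probability $\alpha$ of being active satisfies $0<\alpha\le1.3\gamma\beta$, by (4) and (5).

Couple the two worlds so that only the signs of the secrets differ. The rule then selects the same view in both, or outputs the prior in both. By (2), the expected domain disagreements differ by
$$\Gamma=\sum_{v=1}^V(1-\alpha)^{v-1}\,\gamma\beta\int g(\mu)\,\frac{|\mu+\eta|-|\mu-\eta|}4\,d\xi=\frac{1-(1-\alpha)^V}\alpha\cdot\frac{\gamma\beta\eta}2\int F\,d\xi.$$

We have $1-(1-\alpha)^V\ge\frac12\min\{1,V\alpha\}$. By (3), $V\gamma\beta\ge0.1/e>1/30$. With (5), this gives
$$\Gamma\ge\frac\eta8\min\Big\{V\gamma\beta,\frac1{1.3}\Big\}\ge\frac\eta{240}.$$
Theorem 1 now yields $\mathfrak B_t\ge\eta/480=r_t/19200$. ∎

## D Detailed Proof of Theorem 3

**Upper bounds.** Part (a) follows from Lemma 3, since $\big||\widehat\Delta|-|\Delta|\big|\le|\widehat\Delta-\Delta|$. Part (b) is the known bound recalled in Section 2.2. Indeed, Lemma 1 bounds the bias of either sign by $K/\lambda+\lambda/(8m)$ for every $\lambda>0$.

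**Lower bound in (a).** Fix $\epsilon\in(0,1)$ and an integer $M\ge2$. Put
$$\mu_*=1/\sqrt2,\qquad c=\sqrt{(1-\epsilon)K/\tau},\qquad H=\lfloor e^K\rfloor.$$
Note that $c\tau=\sqrt{(1-\epsilon)K\tau}\to0$.

*Voters.* Use one view consisting of $M$ groups of $H$ signs. The voters are these coordinates, and the prior is uniform. Each coordinate receives an independent uniform type $b\in\{0,1\}$. Given the types, the coordinates are independent in both domains. A coordinate of type $b$ has
$$\text{source mean }\ \mu_*-2bc/m,\qquad\text{target mean }\ \mu_*+2bc/n.$$
Let $\nu_b$ be the law of its pair $k=(k_{\mathbb S},k_{\mathbb T})$ of counts of plus signs. Define $\nu_{1/2}$ by the same formulas with $b=\frac12$.

*Locks and worlds.* For each coordinate and each pair $k$, create a lock. It requires $k_{\mathbb S}$ plus and $m-k_{\mathbb S}$ minus signs in the source, and $k_{\mathbb T}$ plus and $n-k_{\mathbb T}$ minus signs in the target. For each coordinate, samples of size $(m,n)$ open only the lock of their own counts.

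In world $\sigma\in\{0,1\}$, draw the secrets independently given the types. For a coordinate of type $b$, the secret of lock $k$ is $1$ with probability
$$\mathbb I[b=\sigma]\,\frac{\min\{\nu_0(k),\nu_1(k)\}}{\nu_b(k)},$$
and $0$ otherwise.

In either world, the counts equal $k$ with probability $\frac12(\nu_0(k)+\nu_1(k))$. They equal $k$ and reveal the secret $1$ with probability $\frac12\min\{\nu_0(k),\nu_1(k)\}$. Given the counts and the secret, the order of the signs within each sample is uniform. Since the coordinates are independent, the transcript laws are equal.

*Active coordinates.* Call a coordinate active if its revealed secret is $1$. An active coordinate has type $\sigma$. Each coordinate is active independently with probability
$$\alpha=\tfrac12\sum_k\min\{\nu_0(k),\nu_1(k)\}.$$

For $b\in\{0,1\}$, consider $\ln(\nu_{1/2}/\nu_b)$ under $\nu_{1/2}$. It is a sum of independent terms, $m$ of size $O(c/m)$ and $n$ of size $O(c/n)$. Its variance is thus $O(c^2\tau)=O(K)$. By Taylor's formula, its mean is
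$$(1+o(1))\frac{c^2\tau}{2(1-\mu_*^2)}=(1-\epsilon+o(1))K.$$
By Chebyshev's inequality, both log-ratios are eventually at most $(1-\epsilon/2)K$ on an event of $\nu_{1/2}$-probability at least $\frac12$. Hence $\alpha\ge\frac14e^{-(1-\epsilon/2)K}$, and $H\alpha\to\infty$. With probability $1-o(1)$, every group contains an active coordinate.

*The rule.* In each group, select the first active coordinate, or the first coordinate if none is active. Output the uniform posterior on the $M$ selected voters. It has $\kappa=\ln H\le K$.

In a domain where the selected voters have means $\mu_1,\dots,\mu_M$, the expected disagreement is
$$\frac1{2M^2}\sum_{i\ne j}(1-\mu_i\mu_j).$$
It follows that $|\Delta|\le2c\tau$ always, and that $\Delta=0$ if all selected voters have type $0$. If they all have type $1$, then
$$|\Delta|=\frac12\Big(1-\frac1M\Big)\Big[\Big(\mu_*+\frac{2c}n\Big)^2-\Big(\mu_*-\frac{2c}m\Big)^2\Big]=\Big(1-\frac1M\Big)(\sqrt2+o(1))\,c\tau.$$
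Theorem 1 therefore gives
$$\mathfrak B_0\ge\Big(1-\frac1M-o(1)\Big)\sqrt{(1-\epsilon)K\tau/2}.$$
Since $M$ and $\epsilon$ were arbitrary, part (a) follows.

**Lower bound in (b).** Use the same locks, worlds and rule, with $M=1$. Give type $b$ target mean $0$ and source mean $(2b-1)a$, where $a=\sqrt{2(1-\epsilon)K/m}\to0$.

The log-ratios have mean $(1+o(1))ma^2/2=(1-\epsilon+o(1))K$ and variance $O(K)$. As before, the selected voter has type $\sigma$ with probability $1-o(1)$. All labels are $+1$, so the two types have risks $(1+a)/2$ and $(1-a)/2$. Thus $\Gamma=(1-o(1))a$, and Theorem 1 gives
$$\mathfrak G_0\ge(1-o(1))\sqrt{(1-\epsilon)K/(2m)}.$$
Letting $\epsilon\to0$ completes the proof. ∎
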